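# The Price of Bandit Feedback in Decision-Dependent Games: A Critical Dimension for the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning of Nash equilibria in strongly monotone decision-dependent games with unknown losses. In each round, an agent sees one data point and the loss incurred at it, and that data point cannot be replayed. We determine how much this feedback costs relative to knowing the loss. For linear distribution maps and losses in a reproducing kernel Hilbert space, it costs only a constant factor: the squared error is $\mathcal O(T^{-1})$ after $T$ rounds, with no source condition. For losses of Hölder smoothness $s\ge2$, data in $\mathbb R^p$, and noise with $k\ge2$ moments, the minimax exponent is

$$\min\Big\{1,\ \Big(1-\frac1s\Big)\Big(1+\frac{2s}{p}\Big),\ \frac{2k+(1-1/s)p}{k+p}\Big\}.$$

The bounds match up to constants for bounded noise and up to logarithms otherwise. In particular, for losses with Lipschitz gradients, bandit feedback has the first-order exponent if and only if the data has dimension at most four.

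## 1 Introduction

In performative prediction, a deployed decision changes the data on which it is judged (Perdomo et al., 2020). With several decision makers, this effect gives a decision-dependent game (Narang et al., 2022). Most algorithms for these games assume that the agents can differentiate their losses. Zhu, Fang and Yang (2023), hereafter ZFY, also treat a bandit setting in which agent $i$ sees only its data $z_i$ and the number $\ell_i(x,z_i)$. Their algorithm `OPGD` fits the loss by kernel regression and differentiates the fit. The resulting rate is limited by the accuracy of that derivative.

This feedback lies between the two standard oracles of derivative-free optimization. With a *one-point* oracle, the randomness is hidden and fresh at each query, and the optimal squared error for smooth strongly convex problems is $T^{-1/2}$. With a *two-point* oracle, the randomness can be reused, and the error is $T^{-1}$. In a decision-dependent game, the randomness is *visible but cannot be reused*. We therefore ask: **when is seeing the data as good as knowing the loss?**

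### 1.1 Major Contributions

Our main result answers this question for Hölder losses and linear distribution maps. Let $\gamma$ be the exponent in the abstract. On one class of games, we obtain the following minimax exponents.

| Information available | Exponent | Case $s=2$ |
|---|---|---|
| Loss function and data | $1$ | $1$ |
| **Loss value and data** | $\gamma$ | $\min\{1,\ 1/2+2/p\}$ |
| Loss value only | $1-1/s$ | $1/2$ |

The first and last exponents are classical. The middle one equals $1$ exactly when

$$p\le s\cdot\min\{k,\ 2s-2\}.$$

It does not depend on the number of agents or the dimension of their actions. The upper bound requires no density for the noise and allows equilibria on the boundary.

On the algorithmic side, we add a residual term to the `OPGD` gradient, so that the fitted loss needs only accurate values. For kernel losses, this removes the loss-dependent term from Theorem 4.22 of ZFY, together with the source condition and the full-support assumption on the loss side.

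The analysis has two main ingredients. One is a deterministic packing inequality for Hölder interpolation, which avoids a logarithm at the critical dimension. The other is a multiscale random loss that makes exact observations behave like independent noisy ones.

### 1.2 Related Work

**Performative prediction.** ZFY prove the rate $T^{-1}$ for linear maps and known losses. Their bandit exponent is at most $(\beta'-1)/(\beta'+1)$, where $\beta'>1$ is a source parameter of the loss. Jagadeesan et al. (2022) exploit observed data when the loss is known. Chayti et al. (2026) combine a known part of the gradient with zeroth-order estimates. Since two deployments cannot share randomness, they place performative problems in the slower regime of independent noise.

**Learning from function values.** The one-point exponent $1-1/s$ is due to Polyak and Tsybakov (1990); see also Shamir (2013), Akhavan et al. (2020) and Zhang et al. (2026). We use their device of higher-order weights. For strongly monotone games with payoff feedback, Ba et al. (2021) and Drusvyatskiy et al. (2022) obtain the exponent $1/2$. Kleinman et al. (1999) and Duchi et al. (2015) quantify the benefit of reusing randomness.

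**Control variates.** Our gradient estimator adapts the Stein control variates of Liu et al. (2018); see Zhao et al. (2026) for recent developments. Verma et al. (2023) use auxiliary observations to improve bandit regret by a factor depending on a correlation. Regression-based control variates attain the randomized integration rate $T^{-1/2-s/p}$ (Bakhvalov, 1959; Blanchet et al., 2023), which explains the second term of $\gamma$. Kohler and Krzyżak (2013) and Bauer et al. (2017) study noiseless regression with random design, the latter under a density bounded away from zero. We know of no earlier minimax rate for optimization with the present feedback, even for one agent.

**Notation.** Norms are Euclidean for vectors and Frobenius for matrices. On a convex domain, $\|g\|_{\mathcal C^s}$ is the largest of the sup norms of the partial derivatives of order at most $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder constants of those of top order. Thus $\mathcal C^2$ functions have Lipschitz gradients. The symbols $C$ and $\lesssim$ hide constants that depend only on the parameters in the assumptions, including the dimensions.

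## 2 Preliminaries and Problem Formulation

Agent $i\in[n]$ has a compact convex action set $\mathcal X_i\subset\mathbb R^{d_i}$ with nonempty interior. Write $\mathcal X=\prod_i\mathcal X_i$. In one *round*, a public joint action $x\in\mathcal X$ is played and agent $i$ observes

$$z_i=f_i(x)+\epsilon_i\in\mathbb R^p,\qquad w_i=\ell_i(x,z_i).\tag{2.1}$$

The noise has mean zero and finite variance, and is drawn afresh from the same law in each round. This law, the map $f_i$ and the loss $\ell_i$ are unknown. Agent $i$ minimizes $\mathcal L_i(x)=\mathbb E\,\ell_i(x,f_i(x)+\epsilon_i)$ over $x_i$. Let $H=(\nabla_i\mathcal L_i)_{i\in[n]}$, where $\nabla_i$ and $\partial_i$ denote derivatives in $x_i$.

**Definition 2.1.** (Strong monotonicity). For $\tau>0$, the game is $\tau$-strongly monotone if $\langle H(x)-H(x'),x-x'\rangle\ge\tau\|x-x'\|^2$ on $\mathcal X$.

If $H$ is also continuous, there is a unique Nash equilibrium $x^*$. It is characterized by $\langle H(x^*),x-x^*\rangle\ge0$ for all $x\in\mathcal X$.

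**Example 2.2.** (Pricing with unknown costs). Competing platforms post prices. At the end of the day, each sees its demand in $p$ regions and its realized profit. Profit is a fixed function of prices and demands, but dispatch costs make its formula unavailable. The day cannot be rerun with other prices.

### 2.1 A First Look at the Feedback: Why Challenging?

A difference quotient of $w_i$ at spacing $h$ has variance of order $h^{-2}$, because $z_i$ changes between rounds. Subtracting a fitted loss reduces this variance. It also creates a bias, since the mean of the fitted loss moves with $x$ through the unknown map $f_i$. Moreover, the fit must be accurate under a data distribution that the agents do not choose.

Lower bounds face a different obstacle. Given $(x,z_i)$, the observation $w_i$ is exact. Two nearby data points then almost provide a two-point query, and the closest pair among $T$ points is much closer than a typical neighboring pair.

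## 3 The `CPGD` Algorithm

We now describe Corrected Performative Gradient Descent (`CPGD`). Section 3.1 gives its gradient estimator. Sections 3.2 and 3.3 specify how the loss is fitted.

### 3.1 The Corrected Gradient

Fix closed balls $U_i\subset\operatorname{int}\mathcal X_i$, and let $u$ be uniform on $U=\prod_iU_i$. Fix a smooth, nonzero $\psi\ge0$ with compact support in the interior of $U$. For an order $m\ge2$, let $\mathbf q(u)$ list the monomials of degree at most $\lceil m\rceil-2$. Define

$$W_x(u)=\psi(u)\,\mathbf q(u)^\top\big(\mathbb E[\psi(u)\mathbf q(u)\mathbf q(u)^\top]\big)^{-1}\mathbf q(x).$$

Then $W_x$ and its gradient are bounded uniformly in $x\in\mathcal X$, and

$$\mathbb E[W_x(u)P(u)]=P(x)\quad\text{for all polynomials with }\deg P\le\lceil m\rceil-2.\tag{3.1}$$

A *probe* at $x$ with radius $h\in(0,1]$ plays $y=x+h(u-x)\in\mathcal X$ and observes $(z_i,w_i)$. Given a surrogate loss $\widehat\ell_i$ and an estimate $J_i(\cdot)$ of the slope $\partial_if_i(\cdot)$, set

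$$G_i=W_x(u)\Big[\nabla_i\widehat\ell_i(y,z_i)+J_i(y)^\top\nabla_z\widehat\ell_i(y,z_i)\Big]-\frac{\nabla_{u_i}W_x(u)}h\Big[w_i-\widehat\ell_i(y,z_i)\Big].\tag{3.2}$$

The first bracket is the plug-in gradient of ZFY. The second is the residual, which corrects the error of the surrogate.

Iteration $t$ forms a vector $g^t$ from such probes at $x^t$ and updates

$$x_i^{t+1}=\operatorname{proj}_{\mathcal X_i}(x_i^t-\eta_tg_i^t),\qquad\eta_t=\frac2{\tau(t+1)}.\tag{3.3}$$

The iterates are made public by playing each once. No agent needs another agent's data or losses.

### 3.2 Learning with Kernel Losses

Suppose $\ell_i$ lies in a reproducing kernel Hilbert space (RKHS) $\mathcal B$ whose kernel satisfies $R(v,v)\le\kappa^2$. Take $m=2$ and $\widehat\ell_i^{\,1}=0$. Iteration $t$ makes one probe with $h_t=t^{-1/2}$ and sets $g_i^t=G_i$. It then updates the surrogate by

$$r_i^t=w_i^t-\widehat\ell_i^{\,t}(y^t,z_i^t),\qquad\widehat\ell_i^{\,t+1}=\widehat\ell_i^{\,t}+\kappa^{-2}r_i^t\,R\big((y^t,z_i^t),\cdot\big).\tag{3.4}$$

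### 3.3 Learning with Hölder Losses

Suppose $\|\ell_i\|_{\mathcal C^s}\le M$, and take $m=s$. When $t=N$ is a power of two, the agents first play the *anchor* $x^N$ for $N$ rounds. Agent $i$ picks any function $\widehat\ell_i(z)$ with $\|\widehat\ell_i\|_{\mathcal C^s(\mathbb R^p)}\le M$ that interpolates these observations. This surrogate, which ignores $x$, is used for $N\le t<2N$. An interpolant exists because $\ell_i(x^N,\cdot)$ is one. It can be chosen measurably because the Hölder ball is compact under locally uniform convergence.

Rare data is fitted less well and calls for larger probes. Fix a smooth $\chi:\mathbb R^p\to[0,1]$ that equals $1$ for $\|z\|\le1$ and $0$ for $\|z\|\ge2$. If the noise has $k<\infty$ moments, put

$$\chi_0=\chi,\qquad\chi_j(z)=\chi(2^{-j}z)-\chi(2^{1-j}z)\ \ (j\ge1),\qquad\nu_j=2^{-jk},\qquad q_t=\lceil\log_2(t+1)\rceil.$$

If the noise is bounded, put $\chi_0\equiv1$, $\nu_0=1$ and $q_t=1$.

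For each $0\le j<q_t$, iteration $t$ makes one probe with radius

$$h_{t,j}=\min\Big\{1,\ Kq_t\big(t^{-\gamma/2}/\nu_j\big)^{1/(s-1)}\Big\},\tag{3.5}$$

where $K\ge1$ is a constant. It evaluates (3.2) with $\chi_j(z_i)w_i$ and $\chi_j\widehat\ell_i$ in place of $w_i$ and $\widehat\ell_i$. The sum over $j$ is $g_i^t$.

## 4 Theoretical Results

Let $\mathcal F_t$ be the history at the start of iteration $t$, including any anchor rounds.

**Assumption 4.1.** (Regular game). The game is $\tau$-strongly monotone, $H$ is Lipschitz, and each $f_i$ is continuously differentiable.

**Assumption 4.2.** (Slope estimator). Using one extra round per iteration, agent $i$ forms $J_i^t(\cdot)$. Given $\mathcal F_t$, it is independent of the probes of iteration $t$. For some $\theta\in(0,1]$,

$$\mathbb E\sup_y\big\|\mathbb E[J_i^t(y)\mid\mathcal F_t]-\partial_if_i(y)\big\|^2\lesssim t^{-\theta},\qquad\mathbb E\sup_y\mathbb E\big[\|J_i^t(y)\|^2\mid\mathcal F_t\big]\lesssim t^{1-\theta}.$$

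Standard moment and orthogonal-series estimators cover both models of ZFY.

**Proposition 4.3.** (Sufficient conditions for Assumption 4.2).

(i) If $f_i(x)=A_ix$, the assumption holds with $\theta=1$ and zero bias.

(ii) Let $(e_l)$ be continuously differentiable and orthonormal under a sampling distribution $\rho_{\mathcal X}$. Let $\mu_l>0$ and $\alpha>0$ satisfy $\sup_x\sum_l\mu_l^\alpha(e_l(x)^2+\|\nabla e_l(x)\|^2)<\infty$. If each coordinate of $f_i$ has the form $\sum_lc_l\mu_l^{\beta/2}e_l$ with $\sum_lc_l^2<\infty$ and $\beta>\alpha$, the assumption holds with $\theta=1-\alpha/\beta$.

**Theorem 4.4.** (General convergence guarantee). Suppose Assumptions 4.1 and 4.2 hold and $\|H\|_{\mathcal C^{m-1}}<\infty$. Use one probe of radius $h_t$ per iteration. Suppose the surrogates are $\mathcal F_t$-measurable and continuously differentiable, with uniformly bounded gradients. Then, with residuals $r_i^t$ as in (3.4),

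$$\mathbb E\|x^{T+1}-x^*\|^2\lesssim T^{-\theta}+\frac1{T^2}\sum_{t=1}^T\Big(t\,h_t^{2m-2}+h_t^{-2}\sum_i\mathbb E(r_i^t)^2\Big).$$

The proofs are in Appendices C.1 and B.1. If the loss is known, the choices $\widehat\ell_i=\ell_i$ and $h_t=t^{-1/2}$ give the benchmark $T^{-\theta}$.

### 4.1 Convergence Rate for Kernel Losses

**Assumption 4.5.** (Kernel loss). Each $\ell_i$ lies in an RKHS $\mathcal B$ on $\mathcal X\times\mathbb R^p$ with $R(v,v)\le\kappa^2$. Every $g\in\mathcal B$ is continuously differentiable, with $\|\nabla g\|_\infty\le\kappa'\|g\|_{\mathcal B}$.

**Theorem 4.6.** (Convergence for kernel losses). Under Assumptions 4.1, 4.2 and 4.5, the algorithm of Section 3.2 uses three rounds per iteration and satisfies $\mathbb E\|x^t-x^*\|^2\lesssim t^{-\theta}$.

The proof is in Appendix B.2. Bandit feedback thus attains the known-loss benchmark, which is $t^{-1}$ for linear maps. For kernel maps, ZFY obtain the exponent

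$$\min\Big\{\frac{\beta-\alpha}{\beta-\alpha+2},\ \frac{\beta'-1}{\beta'+1}\Big\},\qquad\alpha\le1.$$

Theorem 4.6 gives the larger exponent $(\beta-\alpha)/\beta$. The residual correction removes the second term, and the series estimator improves the first.

### 4.2 Convergence Rate for Hölder Losses

**Definition 4.7.** (Hölder games). Fix $\mathcal X,\tau,M$. For $s\ge2$ and $k\in[2,\infty]$, let $\mathcal G(s,k,p)$ be the class of $\tau$-strongly monotone games with

$$f_i(x)=A_ix,\qquad\|A_i\|\le M,\qquad\|\ell_i\|_{\mathcal C^s(\mathcal X\times\mathbb R^p)}\le M,\qquad(\mathbb E\|\epsilon_i\|^k)^{1/k}\le M.$$

For $k=\infty$, the last condition means $\|\epsilon_i\|\le M$ almost surely. Define

$$\gamma=\min\Big\{1,\ \Big(1-\frac1s\Big)\Big(1+\frac{2s}p\Big),\ \frac{2k+(1-1/s)p}{k+p}\Big\},\tag{4.1}$$

omitting the third term when $k=\infty$.

**Theorem 4.8.** (Convergence for Hölder losses). Run the algorithm of Section 3.3 with the estimator of Proposition 4.3(i) and a sufficiently large $K$. Uniformly over $\mathcal G(s,k,p)$, its iterate $\widehat x$ after $T\ge2$ rounds satisfies

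$$\mathbb E\|\widehat x-x^*\|^2\lesssim\begin{cases}T^{-\gamma},&k=\infty,\\T^{-\gamma}(\log T)^{2s+1},&k<\infty.\end{cases}$$

*Sketch of the Proof.* The main task is to bound the residuals without assumptions on the shape of the noise law. For a list $z_1,\dots,z_N\in\mathbb R^p$, define the leave-one-out widths

$$\delta_j=\sup\big\{|g(z_j)|:\ \|g\|_{\mathcal C^s(\mathbb R^p)}\le1,\ g(z_l)=0\text{ for all }l\ne j\big\}.$$

**Lemma 4.9.** (Packing inequality). For every $s>0$ and every finite list in a unit cube, $\sum_j\delta_j^{p/s}\le C(p,s)$.

Exchangeability turns this into a risk bound. Put $\omega=\min\{1,2s/p\}$.

**Lemma 4.10.** (Interpolation error). Let $z_1,\dots,z_N,z$ be i.i.d. with any law. Let $\widehat g$ be an interpolant of $g$ computed from its values at $z_1,\dots,z_N$, where both functions have $\mathcal C^s$ norm at most $M$. If $S$ is a union of at most $V$ unit lattice cubes and $\mathbb P(z\in S)\le\nu$, then

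$$\mathbb E\big[(\widehat g(z)-g(z))^2\mathbf 1_{z\in S}\big]\lesssim\nu\min\Big\{1,\Big(\frac V{N\nu}\Big)^\omega\Big\}.$$

We apply this bound on each shell $\|z\|\asymp2^j$. The innermost shell produces the second term of (4.1). The shell where the data has unit spacing produces the third. Complete proofs are in Appendices B.3, C.2 and C.3. □

### 4.3 Lower Bounds and the Critical Dimension

Let $\mathfrak R_T=\inf\sup_{\mathcal G(s,k,p)}\mathbb E\|\widehat x-x^*\|^2$. The infimum is over all adaptive, randomized procedures that use $T$ rounds of (2.1). They may pool the observations of all agents. We assume below that $M\ge M_0(\mathcal X,\tau,s,p)$.

**Theorem 4.11.** (Minimax lower bound). We have $\mathfrak R_T\gtrsim T^{-\gamma}$. If $\gamma<1$, this holds even when $f_i=0$, the noise law is known, and all future data is revealed in advance.

**Proposition 4.12.** (Neighboring feedback models). On $\mathcal G(s,k,p)$, the minimax risk is of order $T^{-1}$ if the losses are known. It is of order $T^{-(1-1/s)}$ if the data is hidden and only the $w_i$ are observed.

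The proofs are in Appendix B.4. Theorems 4.8 and 4.11 give the answer to our question.

**Corollary 4.13.** (Critical dimension). Bandit feedback has the known-loss exponent if and only if $p\le s\min\{k,2s-2\}$. For $s=2$, its exponent is $\min\{1,1/2+2/p\}$ for every $k\ge2$.

*Proof.* The second term of (4.1) is at least $1$ exactly when $p\le2s(s-1)$, and the third exactly when $p\le ks$. For $s=2$, the third term increases with $k$. At $k=2$ it equals $1/2+3/(p+2)$, which is at least $\min\{1,1/2+2/p\}$. □

Under the finite-variance noise assumption of ZFY, the critical dimension is therefore $2s$. For bounded noise it is $2s(s-1)$.

## 5 Conclusion and Discussion

Observed data substitutes for a known loss when the loss lies in a suitable RKHS, or when it is Hölder smooth and the data dimension is at most the critical value. Above that dimension, observing the data still strictly improves the one-point exponent.

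Our results use exact loss values, as in ZFY. The Hölder algorithm is tuned to the class parameters, and we have not optimized its running time or the dependence of its constants on the dimensions. We do not know whether any logarithmic factor is needed for finite $k$.

## A Preliminary

Throughout, $a_t=\mathbb E\|x^t-x^*\|^2$, which is at most $\operatorname{diam}(\mathcal X)^2$.

### A.1 Lemmas for Stochastic Gradient Methods

The first lemma is the usual estimate for biased stochastic gradients.

**Lemma A.1.** (Accumulated error). Let $b^t=\mathbb E[g^t\mid\mathcal F_t]-H(x^t)$. Then (3.3) satisfies

$$a_{T+1}\le\frac4{\tau^2T^2}\sum_{t=1}^T\big(t\,\mathbb E\|b^t\|^2+\mathbb E\|g^t\|^2\big).$$

*Proof.* Strong monotonicity and the equilibrium condition give $\langle H(x^t),x^t-x^*\rangle\ge\tau\|x^t-x^*\|^2$. Also $2|\langle b^t,x^t-x^*\rangle|\le\tau\|x^t-x^*\|^2+\|b^t\|^2/\tau$. Since projection is nonexpansive,

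$$a_{t+1}\le(1-\tau\eta_t)a_t+\frac{\eta_t}\tau\mathbb E\|b^t\|^2+\eta_t^2\mathbb E\|g^t\|^2.$$

Here $1-\tau\eta_t=(t-1)/(t+1)$. Multiply by $t(t+1)$ and sum. □

**Lemma A.2.** (One probe). Fix $x$, $h$ and a loss $\lambda$ whose mean $\Lambda(y)=\mathbb E\lambda(y,f_i(y)+\epsilon_i)$ satisfies $\|\nabla_i\Lambda\|_{\mathcal C^{m-1}}\le B_0$. Let $\widehat\lambda$ be continuously differentiable with $\|\nabla\widehat\lambda\|_\infty\le B_1$, and let $J$ be independent of the probe. Then (3.2), formed from $\lambda,\widehat\lambda,J$, satisfies

$$\begin{aligned}\|\mathbb EG_i-\nabla_i\Lambda(x)\|&\lesssim B_0h^{m-1}+B_1\sup_y\|\mathbb EJ(y)-\partial_if_i(y)\|,\\\mathbb E\|G_i\|^2&\lesssim B_1^2\big(1+\sup_y\mathbb E\|J(y)\|^2\big)+h^{-2}\,\mathbb E\big[(\lambda-\widehat\lambda)^2(y,z_i)\big].\end{aligned}$$

*Proof.* The second bound holds because $W_x$ and $\nabla W_x$ are bounded. For the first, replace $J$ by $\partial_if_i$. By independence, this changes $\mathbb EG_i$ by at most a constant times the stated slope term.

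Let $\widehat\Lambda$ be the mean of $\widehat\lambda$. By dominated convergence, the first bracket of (3.2) now has mean $\nabla_i\widehat\Lambda(y)$ given $u$. The second has mean $(\Lambda-\widehat\Lambda)(y)$. Since $W_x$ has compact support inside $U$ and $\partial y/\partial u=hI$, integration by parts in $u_i$ gives

$$-h^{-1}\mathbb E\big[\nabla_{u_i}W_x(u)\,(\Lambda-\widehat\Lambda)(y)\big]=\mathbb E\big[W_x(u)\nabla_i(\Lambda-\widehat\Lambda)(y)\big].$$

Hence $\mathbb EG_i=\mathbb E[W_x(u)\nabla_i\Lambda(y)]$. Expand $\nabla_i\Lambda$ at $x$ to degree $\lceil m\rceil-2$. By (3.1), the polynomial part contributes $\nabla_i\Lambda(x)$. The remainder is $\mathcal O(B_0h^{m-1})$. □

### A.2 Lemma for Sequential Testing

We use the following form of Le Cam's two-point method. Let $\mathsf p(v)=\cos^2(\pi v/2)\mathbf 1_{|v|\le1}$, a probability density.

**Lemma A.3.** Let $\vartheta\in\{\pm1\}$. An observer first sees a random element $\Omega$ whose law does not depend on $\vartheta$. It determines a set $I\subset[T]$ and numbers $\sigma_t>0$. The observer then sees, in order,

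$$Y_t=\vartheta\phi_t+\sigma_t\zeta_t,\qquad t\in I.$$

Here $|\phi_t|\le B$, each $\phi_t$ is a function of $\Omega$ and the earlier $Y$'s, and the $\zeta_t$ are i.i.d. with density $\mathsf p$ given $\Omega$. If $\pi^2B^2\,\mathbb E\sum_{t\in I}\sigma_t^{-2}\le1$, then every estimator $\widehat\xi$ and every $\Delta>0$ satisfy

$$\frac12\sum_{\vartheta=\pm1}\mathbb E_\vartheta(\widehat\xi+\vartheta\Delta)^2\ge\Delta^2/8.$$

*Proof.* The function $\sqrt{\mathsf p}$ is absolutely continuous, with $\|(\sqrt{\mathsf p})'\|_2^2=\pi^2/4$. Therefore

$$\int\sqrt{\mathsf p(v)\mathsf p(v-a)}\,dv=1-\tfrac12\big\|\sqrt{\mathsf p}-\sqrt{\mathsf p(\cdot-a)}\big\|_2^2\ge1-\pi^2a^2/8.$$

For any history, the two conditional laws of $Y_t$ thus have Hellinger affinity at least $(1-\pi^2B^2/(2\sigma_t^2))_+$. Integrate out the observations from last to first, and then $\Omega$. The joint laws $P_\pm$ have affinity at least

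$$1-\tfrac12\pi^2B^2\,\mathbb E\sum_{t\in I}\sigma_t^{-2}\ge\tfrac12.$$

By Cauchy–Schwarz, $\int\min(dP_+,dP_-)\ge1/8$. The claim follows from $(\widehat\xi+\Delta)^2+(\widehat\xi-\Delta)^2\ge2\Delta^2$. □

## B Proofs of Main Theorems

### B.1 Proof of Theorem 4.4

Apply Lemma A.2 conditionally on $\mathcal F_t$. With Assumption 4.2, it gives

$$\mathbb E\|b^t\|^2\lesssim h_t^{2m-2}+t^{-\theta},\qquad\mathbb E\|g^t\|^2\lesssim t^{1-\theta}+h_t^{-2}\sum_i\mathbb E(r_i^t)^2.$$

Substitute these bounds into Lemma A.1. □

### B.2 Proof of Theorem 4.6

We use the Widrow–Hoff argument of Cesa-Bianchi et al. (1996). By (3.4) and the reproducing property,

$$\|\widehat\ell_i^{\,t+1}-\ell_i\|_{\mathcal B}^2\le\|\widehat\ell_i^{\,t}-\ell_i\|_{\mathcal B}^2-2\kappa^{-2}(r_i^t)^2+\kappa^{-2}(r_i^t)^2.$$

On every trajectory, therefore, $\sum_t(r_i^t)^2\le\kappa^2\|\ell_i\|_{\mathcal B}^2$ and $\|\nabla\widehat\ell_i^{\,t}\|_\infty\le2\kappa'\|\ell_i\|_{\mathcal B}$. With $m=2$ and $h_t^{-2}=t\le T$, the sum in Theorem 4.4 is at most $T(1+\kappa^2\sum_i\|\ell_i\|_{\mathcal B}^2)$. Since $\theta\le1$, the claim follows. □

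### B.3 Proof of Theorem 4.8

Until the last step, constants do not depend on $K$. Fix $N\le t<2N$, and write $q=q_t$ and $h_j=h_{t,j}$.

**Shells.** For $k<\infty$, let $S_j$ be the union of the unit lattice cubes that meet

$$\{\epsilon:\ \chi_j(A_iy+\epsilon)\ne0\text{ for some }y\in\mathcal X\}.$$

Since $A_iy$ is bounded, $S_j$ consists of $\mathcal O(2^{jp})$ cubes and lies in $\{\|\epsilon\|\ge2^{j-1}-C\}$. Markov's inequality gives $\mathbb P(\epsilon_i\in S_j)\lesssim\nu_j$. For $k=\infty$, let $S_0$ consist of the cubes meeting the ball of radius $M$.

**Bias.** For each $\epsilon$, the function $y\mapsto(\chi_j\ell_i)(y,A_iy+\epsilon)$ has $\mathcal C^s$ norm $\mathcal O(1)$, uniformly in $j$. Almost surely, it vanishes identically unless $\epsilon\in S_j$. Lemma A.2 therefore applies to $\chi_j\ell_i$ with $B_0\lesssim\nu_j$ and $B_1\lesssim1$. The slope estimator is unbiased.

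For $k<\infty$, the omitted part $(1-\sum_{j<q}\chi_j)\ell_i$ vanishes for $\|z\|\le2^{q-1}$. Its contribution to $H$ is thus $\mathcal O(2^{-kq})=\mathcal O(t^{-2})$. For $k=\infty$ nothing is omitted. By (3.5),

$$\|b^t\|\lesssim\sum_{j<q}\nu_jh_j^{s-1}+t^{-2}\lesssim K^{s-1}q^st^{-\gamma/2}.\tag{B.1}$$

**Residuals.** Consider probe $j$, with $z=A_iy+\epsilon$, and put $z'=A_ix^N+\epsilon$. Since $\ell_i$ and $\widehat\ell_i$ are Lipschitz,

$$\big|\chi_j(z)\big(\ell_i(y,z)-\widehat\ell_i(z)\big)\big|\le\mathbf 1_{\epsilon\in S_j}\big|\ell_i(x^N,z')-\widehat\ell_i(z')\big|+C\|y-x^N\|.$$

Given $x^N$, the point $z'$ and the $N$ anchor samples are i.i.d. Apply Lemma 4.10 after translating by $A_ix^N$. Also $\|y-x^N\|\le Ch_j+\|x^t-x^*\|+\|x^N-x^*\|$. The mean squared residual is therefore

$$\mathcal O\big(v_j+h_j^2+a_t+a_N\big),\qquad v_j=\nu_j\min\Big\{1,\Big(\frac{2^{jp}}{t\nu_j}\Big)^\omega\Big\}.\tag{B.2}$$

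**Second moment.** Since $\gamma\le1\le s-1$, (3.5) gives

$$h_j^{-2}\le1+(Kq)^{-2}(t^\gamma\nu_j^2)^{1/(s-1)}\le1+(Kq)^{-2}t.\tag{B.3}$$

We claim that

$$v_j\,(t^\gamma\nu_j^2)^{1/(s-1)}\le t^{1-\gamma}.\tag{B.4}$$

For $k<\infty$, this is the case $\varrho=2^j$ of

$$\varrho^{-k(s+1)/(s-1)}\min\{1,(\varrho^{p+k}/t)^\omega\}\le t^{1-\gamma s/(s-1)},\qquad\varrho\ge1.$$

The left side is a power function of $\varrho$ on $[1,t^{1/(p+k)}]$ and decreases afterwards. It suffices to check the two endpoints.

- At $\varrho=1$, we need $\gamma\le(1+\omega)(1-1/s)$. This holds by (4.1) if $\omega=2s/p$, and by $s\ge2$ if $\omega=1$. The same check proves (B.4) for $k=\infty$.
- At $\varrho=t^{1/(p+k)}$, we need $\gamma\le(2k+(1-1/s)p)/(k+p)$, which holds by (4.1).

By Lemma A.2 and (B.2)–(B.4), each probe has second moment $\mathcal O\big(t^{1-\gamma}+(Kq)^{-2}t(a_t+a_N)\big)$. Cauchy–Schwarz over the $q$ probes yields

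$$\mathbb E\|g^t\|^2\lesssim q^2t^{1-\gamma}+K^{-2}t(a_t+a_N).\tag{B.5}$$

**Closing the recursion.** Let $\Gamma_t=\max_{l\le t}l^\gamma q_l^{-2s}a_l$. Then $a_t+a_N\le3\Gamma_tq_t^{2s}t^{-\gamma}$. Lemma A.1, (B.1) and (B.5) give

$$(t+1)^\gamma q_{t+1}^{-2s}a_{t+1}\le C_*\big(K^{2s-2}+K^{-2}\Gamma_t\big).$$

Choose $K^2\ge2C_*$. By induction, $\Gamma_t\le\max\{a_1,2C_*K^{2s-2}\}$, so $a_t\lesssim q_t^{2s}t^{-\gamma}$.

The first $t$ iterations use at most $t(q_t+4)$ rounds, including anchors. Thus $T$ rounds allow order $T$ iterations if $k=\infty$, and order $T/\log T$ otherwise. Substituting proves the theorem. □

### B.4 Proofs of Proposition 4.12 and Theorem 4.11

The upper bounds in Proposition 4.12 follow from Theorem 4.4 with $\theta=1$. For known losses, take $\widehat\ell_i=\ell_i$ and $h_t=t^{-1/2}$. For hidden data, take $\widehat\ell_i=0$, $m=s$ and $h_t=t^{-1/(2s)}$; then (3.2) uses neither $z_i$ nor $J_i$.

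Minimax risks are nonincreasing in $T$, so it suffices to prove the lower bounds for large $T$.

**The base game.** Fix $x^\circ\in\operatorname{int}\mathcal X$, and let $\xi=\xi(x)$ be the first coordinate of $x_1-x_1^\circ$. Start from $\ell_i=\tau\|x_i-x_i^\circ\|^2$, $f_i=0$ and $\epsilon_i=0$. Only agent 1 will be modified.

We use one elementary fact about Hölder norms. If $h\le1$ and the derivatives of $g$ of each order $j\le\lceil s\rceil$ are bounded by $Bh^{s-j}$, then $\|g\|_{\mathcal C^s}\lesssim B$. This follows by treating distances below and above $h$ separately.

Suppose that $\mathcal L_1$ is changed by a constant plus

$$c\,\vartheta\nu h^s\sin(\xi/h),\qquad\vartheta=\pm1,\quad\nu,h\in(0,1].$$

Here $c\le\tau$ is a fixed constant, small enough that $\mathcal X$ contains the ball of radius $c/\tau$ around $x^\circ$. The second derivative of the change is at most $\tau$ in absolute value, so the game is $\tau$-strongly monotone. Its equilibrium has $\xi=-\vartheta\Delta$, where $2\tau\Delta=c\nu h^{s-1}\cos(\Delta/h)$. This forces $|\Delta|\le h/2$, and hence

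$$\Delta\ge c\nu h^{s-1}/(4\tau).\tag{B.6}$$

**Lower bounds in Proposition 4.12.** Let the first coordinate of $\epsilon_1$ have density $\mathsf p$, and let the others vanish. Add $\varphi_1(z^{(1)})$ to $\ell_1$, where $z^{(1)}$ is the first coordinate of $z$. The function $\varphi_1$ is smooth, compactly supported, and equal to the identity on $[-2,2]$.

For known losses, let the $(1,1)$ entry of $A_1$ be $\vartheta c'T^{-1/2}$, with $c'$ small and all other entries zero. The equilibrium has $\xi=-\vartheta c'T^{-1/2}/(2\tau)$. Lemma A.3, applied to the observations $z^{(1)}$, gives risk $\gtrsim T^{-1}$.

For hidden data, keep $f_1=0$ and also add $c\vartheta h^s\sin(\xi/h)$ to $\ell_1$, with $h^{2s}=c'/T$. Lemma A.3, applied to the loss values, and (B.6) give risk $\gtrsim T^{-(1-1/s)}$.

This proves Proposition 4.12, and also Theorem 4.11 when $\gamma=1$. Now suppose $\gamma<1$. Then $p>s\min\{k,2s-2\}\ge2s$, so we may fix $s'$ with $s<s'<p/2$.

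**The noise.** Return to the base game. Choose integers $\varrho\ge1$ and $l_0\ge0$, and put $\nu=\varrho^{-k}$, with $\varrho=\nu=1$ if $k=\infty$. We require

$$T\nu\le(\varrho\,2^{l_0})^p.\tag{B.7}$$

With probability $\nu$, let $\epsilon_1$ be uniform on $D=[\varrho,2\varrho)^p\cup[-2\varrho,-\varrho)^p$. Otherwise let $\epsilon_1=0$. This noise has mean zero and $L^k$ norm at most $2\sqrt p$.

**The random loss.** Let $\varphi$ be smooth, equal to $1$ on $[-\frac12,\frac12]^p$, and supported in $(-1,1)^p$. Let $\mathcal Q_l$ be the set of dyadic cubes of side $2^{-l}$ in $D$, with centers $c_Q$. Draw independent coefficients $\zeta_Q\sim\mathsf p$, and define

$$\Phi(z)=\sum_{l\ge l_0}\lambda_l\sum_{Q\in\mathcal Q_l}\zeta_Q\,\varphi\big(2^l(z-c_Q)\big),\qquad\lambda_l=2^{-l_0s-(l-l_0)s'}.$$

The bumps of one level have bounded overlap. Level $l$ therefore has $\mathcal C^s$ norm $\mathcal O(\lambda_l2^{ls})=\mathcal O(2^{-(l-l_0)(s'-s)})$. Thus $\|\Phi\|_{\mathcal C^s}\lesssim1$ for all values of the coefficients. Also $\Phi(0)=0$.

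Let $\varphi_0$ be smooth, with $\varphi_0(0)=0$ and $\varphi_0(z)=1$ for $\|z\|_\infty\ge1$. Set

$$\ell_1(x,z)=\tau\|x_1-x_1^\circ\|^2+c\big[\vartheta h^s\sin(\xi/h)\,\varphi_0(z)+\Phi(z)\big].$$

For $h\le1$ and $M\ge M_0$, every such game lies in $\mathcal G(s,k,p)$. The term $\Phi$ adds only a constant to $\mathcal L_1$. Hence the equilibrium does not depend on the coefficients, and (B.6) applies.

**A private coefficient for each round.** The data $z^1,\dots,z^T$ is independent of the coefficients and is unaffected by the actions. Let $I=\{t:z^t\in D\}$. Almost surely, the points indexed by $I$ are distinct.

For $t\in I$, let $l_t$ be the least $l\ge l_0$ such that no other point indexed by $I$ lies within sup-distance $2^{1-l}$ of $z^t$. Let $Q_t\in\mathcal Q_{l_t}$ contain $z^t$. The bump of $Q_t$ equals $1$ at $z^t$. It is supported within distance $\frac32\,2^{-l_t}$ of $z^t$, so it vanishes at all other data points. In particular, the cubes $Q_t$ are distinct.

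Let $\Omega$ consist of the procedure's random seed, all the data, and all coefficients except the $\zeta_{Q_t}$. Given $\Omega$, the remaining coefficients are i.i.d. with density $\mathsf p$. Rounds outside $I$ reveal nothing further. After known terms are removed, round $t\in I$ reveals exactly

$$Y_t=\vartheta h^s\sin(\xi^t/h)+\lambda_{l_t}\zeta_{Q_t},$$

where $\xi^t$ is determined by $\Omega$ and the earlier observations. This is the experiment of Lemma A.3, with $B=h^s$ and $\sigma_t=\lambda_{l_t}$.

**Close pairs.** For $z^t\in D$ and $l\ge l_0$, a union bound and (B.7) give

$$\mathbb P(l_t>l\mid z^t)\le T\nu\,\frac{(4\cdot2^{-l})^p}{2\varrho^p}\le4^p\,2^{-(l-l_0)p}.$$

Since $2s'<p$,

$$\mathbb E\sum_{t\in I}\lambda_{l_t}^{-2}\le T\nu\,2^{2l_0s}\Big(1+4^p\sum_{j\ge1}2^{2js'-(j-1)p}\Big)\lesssim T\nu\,2^{2l_0s}.$$

Take $h^{2s}=c'/(T\nu\,2^{2l_0s})$ with $c'$ small. The worst-case risk is at least its average over $\vartheta$ and the coefficients. Provided $h\le1$, Lemma A.3 and (B.6) give

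$$\mathfrak R_T\gtrsim\nu^2\big(T\nu\,2^{2l_0s}\big)^{-(1-1/s)}.$$

**Choice of scales.** Both choices below satisfy (B.7) and have $h\le1$ for large $T$.

- Taking $\varrho=1$ and $l_0=\lceil p^{-1}\log_2T\rceil$ gives $T^{-(1-1/s)(1+2s/p)}$.
- For $k<\infty$, taking $\varrho=\lceil T^{1/(p+k)}\rceil$ and $l_0=0$ gives $T^{-(2k+(1-1/s)p)/(k+p)}$.

The larger of these bounds is $T^{-\gamma}$. □

## C Proofs of Auxiliary Results

### C.1 Proof of Proposition 4.3

(i) Play a fresh $v$ uniform on $U$. The matrix $z_iv^\top(\mathbb Evv^\top)^{-1}$ has mean $A_i$ and bounded second moment. Let $J_i^t$ consist of the columns belonging to agent $i$.

(ii) Integrating the hypothesis gives $\sum_l\mu_l^\alpha<\infty$. By Cauchy–Schwarz, the terms with $\mu_l<\lambda$ contribute $\mathcal O(\lambda^{(\beta-\alpha)/2})$ uniformly to the series for $f_i$ and to its termwise derivative. Both series therefore converge uniformly.

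Play a fresh $v\sim\rho_{\mathcal X}$ and set

$$J_i^t(y)=z_i\sum_{\mu_l\ge\lambda}e_l(v)\nabla_ie_l(y)^\top,\qquad\lambda=t^{-1/\beta}.$$

Its mean is the truncated derivative series, so its squared bias is $\mathcal O(\lambda^{\beta-\alpha})=\mathcal O(t^{-\theta})$. Since $\mathbb E[\|z_i\|^2\mid v]$ is bounded, orthonormality gives

$$\mathbb E\|J_i^t(y)\|^2\lesssim\sum_{\mu_l\ge\lambda}\|\nabla_ie_l(y)\|^2\lesssim\lambda^{-\alpha}=t^{1-\theta}.\qquad\square$$

### C.2 Proof of Lemma 4.9

Put $r_j=\delta_j^{1/s}\le1$ and $Z=\{z_1,\dots,z_N\}$. We attach to each $j$ a ball of radius proportional to $r_j$ and show that these balls have bounded overlap.

Let $\mathcal P$ be the space of polynomials of degree at most $\lceil s\rceil-1$, and let $d_0$ be its dimension. If $\|g\|_{\mathcal C^s}\le1$, its Taylor polynomial $P\in\mathcal P$ at a point $a$ satisfies $|g(z)-P(z)|\le C_0\|z-a\|^s$.

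**Step 1: Few points at one scale.** Choose $c_1$ with $C_0c_1^s\le1/8$. We claim that, for every $r>0$, a ball of radius $c_1r$ contains $z_j$ for at most $6^{d_0}$ indices with $r_j\ge r$.

Let $E$ be this set of indices, and put $\varepsilon=r^s/2$. For $j\in E$, rescaling an admissible function gives $g_j$ in the unit Hölder ball with $g_j(z_j)=\varepsilon$ and $g_j(z_l)=0$ for $l\ne j$. Let $P_j$ be its Taylor polynomial at the center of the ball.

In sup norm, the vector $(P_j(z_l))_{l\in E}$ is within $\varepsilon/4$ of $\varepsilon$ times the $j$-th coordinate vector. These vectors therefore have norm at most $5\varepsilon/4$ and are $\varepsilon/2$-separated. They lie in a space of dimension at most $d_0$. Comparing volumes in that space gives $|E|\le6^{d_0}$.

**Step 2: A large width requires a hole.** This is a norming-set argument, as in Wendland (2005). By equivalence of norms on $\mathcal P$ and scaling, there is $C_1\ge1$ such that

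$$\max_{B(a,2\varrho)}\|\nabla P\|\le C_1\varrho^{-1}\max_{B(a,\varrho)}|P|\qquad\text{for all }P\in\mathcal P,\ a\in\mathbb R^p,\ \varrho>0.$$

Put $\eta=1/(2C_1)$, and choose $c_2\le1/2$ with $2C_0(2c_2)^s\le1/2$. Fix $j$ with $r_j>0$, and let $\varrho=c_2r_j$.

Suppose every point of the closed ball $B(z_j,\varrho)$ is at distance less than $\eta\varrho$ from some $z_l$ with $l\ne j$. Let $g$ be admissible in the definition of $\delta_j$, and let $P$ be its Taylor polynomial at $z_j$. Compare a maximizer of $|P|$ on the ball with a nearby $z_l$, where $g$ vanishes. This gives

$$\max_{B(z_j,\varrho)}|P|\le C_0(2\varrho)^s+\tfrac12\max_{B(z_j,\varrho)}|P|.$$

Thus $|g(z_j)|\le2C_0(2\varrho)^s\le\delta_j/2$ for every admissible $g$, a contradiction.

So some open ball of radius $\eta\varrho$, centered in $B(z_j,\varrho)$, contains no $z_l$ with $l\ne j$. It contains two disjoint open balls of half its radius, and one of them also misses $z_j$. Halve the radius of that ball once more, and call the result $B_j$. With $c_3=\eta c_2/4$, the ball $B_j$ has radius $c_3r_j$, and

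$$c_3r_j\le\operatorname{dist}(b,Z)\le\|b-z_j\|\le r_j\qquad\text{for all }b\in B_j.\tag{C.1}$$

**Step 3: Bounded overlap.** Fix a point $b$ in one of these balls, and let $r=\operatorname{dist}(b,Z)>0$. If $b\in B_j$, then (C.1) gives $r_j\ge r$ and $z_j\in B(b,r/c_3)$. The latter ball is covered by $C(p,s)$ balls of radius $c_1r$. By Step 1, $b$ lies in a bounded number of the $B_j$.

Every $B_j$ lies within distance $1$ of the unit cube. Summing their volumes gives $\sum_jr_j^p\le C(p,s)$, which is the claim. □

### C.3 Proof of Lemma 4.10

Put $z_{N+1}=z$, and form the widths $\delta_j$ for all $N+1$ points. By compactness of the Hölder ball, they are upper semicontinuous in the points, hence measurable. The function $(\widehat g-g)/(2M)$ is admissible for $\delta_{N+1}$. Exchangeability therefore gives

$$\mathbb E\big[(\widehat g(z)-g(z))^2\mathbf 1_{z\in S}\big]\le\frac{4M^2}{N+1}\,\mathbb E\sum_{j:\,z_j\in S}\delta_j^2.\tag{C.2}$$

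Since $\delta_j\le1$, the right side is at most $4M^2\nu$.

Deleting points can only increase the remaining widths, so Lemma 4.9 applies cube by cube. Since $2/\omega\ge p/s$, it gives $\sum_{z_j\in S}\delta_j^{2/\omega}\le CV$. Let $N_S$ be the number of indices with $z_j\in S$. By the inequalities of Hölder and Jensen,

$$\mathbb E\sum_{j:\,z_j\in S}\delta_j^2\le(CV)^\omega\,\mathbb EN_S^{1-\omega}\le(CV)^\omega\big((N+1)\nu\big)^{1-\omega}.$$

Substituting this into (C.2) completes the proof. □
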